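\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\fin}{\hfill$\square$}

\begin{document}
\title{The least information an observer must learn\\ to predict a Nash equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who let an external observer predict their Nash equilibrium may mask their best responses (BRs) to keep them private. We determine how much privacy any such scheme can retain. For regular nonlinear games whose BRs have independent random affine parts, the least information that a public protocol with accuracy $\eps$ and failure probability $\delta$ reveals, beyond the equilibrium itself, is $(1-\delta)\frac p2\log\log(1/\eps)+O(\log\log\log(1/\eps))$. Here $p$ is the number of free entries of the BR Jacobian. The lower bound allows arbitrary queries, arbitrary masks and any number of rounds. It is attained by active learning with affine proxies and unbiased masks, which reveals only a bounded amount about the nonlinear part of the BRs. We also find the exact polyhedron of ways in which the leakage can be divided among the agents.
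\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} operator who sets energy prices needs to know the equilibrium that its customers will reach. The customers may accept this, and still wish to hide how they would behave in any other situation. Fabiani and Bemporad \cite{FB} proposed to predict the equilibrium by querying the agents' best-response (BR) mappings and fitting affine proxies. Franci, Fabiani and Bemporad \cite{FFB} let the agents add unbiased noise to their replies, with privacy as a main motivation, and studied whether the observer still succeeds.

This leaves the agents' side of the question open. The observer must average the noise away to reach high accuracy, and in doing so it learns more than the equilibrium. How much more is unavoidable? Could biased replies, or a different kind of query, protect the agents better? Exact replies reveal an infinite amount of information, and publishing an affine model to precision $\eps$ reveals an amount of order $\log(1/\eps)$. We show that the optimum has order $\log\log(1/\eps)$, and we determine its constant.

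Privacy in equilibrium seeking has mostly been studied through differential privacy. The scheme in \cite{Ye} trades accuracy for privacy, while \cite{WB} recovers exact convergence by comparing only games that behave alike near the equilibrium. Impossibility results such as those in \cite{LFO} rest on adjacent games whose equilibria differ, so they concern what the output reveals. That particular linear equation solvers expose the local equations is shown in \cite{LWMS}. Saari and Simon \cite{SS} proved that universally convergent smooth price dynamics must use most of the Jacobian of excess demand. These works do not bound the information revealed beyond the output by an arbitrary randomized protocol. That quantity was introduced for discrete two-party problems in \cite{BCKO}, and related measures have been analyzed for auctions and set problems \cite{FJS,Ada}. We know of no earlier determination of its dependence on the accuracy for equilibria of continuous games.

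Our contributions are the following. Agent $i$ has $n_i$ decision variables, and $p=\sum_i\sum_{j\ne i}n_in_j$.
\begin{enumerate}
\item[i)] We give an active learning scheme that leaks at most $\frac p2\log\log(1/\eps)+O(1)$. Only $O(1)$ of this concerns anything other than the BR Jacobian at the equilibrium (\S\ref{sec:scheme}).
\item[ii)] We prove that no protocol has a smaller leading term, except by failing with the corresponding probability (Theorem~\ref{th:total} in \S\ref{sec:analysis}).
\item[iii)] We characterize the individual leakages (Theorem~\ref{th:region}). As the failure probability tends to zero, their coefficients can be held to $(\lambda_i)_i$ exactly when some $\gamma\in\R^N$ satisfies, for all $i$,
\begin{equation}\label{eq:Phi}
\lambda_i\ge\Phi_i(\gamma)\coloneqq\frac12\sum_{j\ne i}n_in_j(1+\gamma_j-\gamma_i)_+ .
\end{equation}
\end{enumerate}

The order in i) is suggested by the observation of Lai and Robbins \cite{LR} that stochastic approximation gathers information on the slope at a logarithmic rate. Its proof uses a standard mixture bound \cite{CB,KN}. The main work is the lower bound, since an arbitrary protocol can leave the observer with a very irregular posterior. There we borrow the idea that independence identifies a mixing matrix \cite{Comon}, and the transversality idea behind projection theorems \cite{Marstrand}. We prove the quantitative statements we need, and do not use the convergence results of \cite{FB,FFB}.

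\subsubsection*{Notation}
Norms are Euclidean or spectral, logarithms are natural, $y_+=\max\{y,0\}$, and $\D f$ is the Jacobian of $f$. The subscript $-i$ selects all blocks but the $i$-th, and $W_i$ is the $i$-th block row of $W$. We write $\MI$ for mutual information, $h$ for differential entropy, $\KL$ for relative entropy, and $\TV$ for total variation (the supremum over events). We use freely the chain rule, data processing, the joint convexity of $\KL$, and Pinsker's inequality $\KL\ge2\TV^2$ \cite{PW}.

\section{Problem formulation}\label{sec:problem}

Each agent $i\in\mc I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\R^{n_i}$ to minimize a private cost $J_i(x_i,x_{-i})$, and has a single-valued BR mapping $f_i(x_{-i})$. Let $n=\sum_in_i$, and let $f:\R^n\to\R^n$ stack the $f_i$. The Nash equilibria are the fixed points of $f$. The diagonal blocks of $\D f$ vanish, which leaves $p$ entries.

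\begin{standing}[\textup{Regular games}]\label{as:reg}
For a known $\kappa\ge1$, $f$ belongs to the class $\mc G$ of $C^1$ BR mappings such that $\|f(0)\|\le\kappa$, $\|\D f\|\le\kappa$, $\D f$ is $\kappa$-Lipschitz, and every principal block submatrix of $I-\D f(x)$ has an inverse of norm at most $\kappa$, for all $x$.\fin
\end{standing}

This covers smooth contractions and strongly monotone linear-quadratic games. The BR dynamics need not be stable.

By Hadamard's theorem, a $C^1$ self-map of a Euclidean space whose Jacobian has a uniformly bounded inverse is a diffeomorphism \cite[Th.~5.3.10]{OR}. Thus $x\mapsto x-f(x)$ has a $\kappa$-Lipschitz inverse, and there is a unique equilibrium $\xs$, with $\|\xs\|\le\kappa^2$. Likewise, for fixed $x_i$ the other agents have a unique equilibrium $x_{-i}=\psi(x_i)$ among themselves. The map $\psi$ is $C^1$, depends only on $f_{-i}$, and has $\|\D\psi\|\le\kappa^2$.

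\begin{standing}[\textup{Prior}]\label{as:prior}
The BRs have the form
\[
f_i(x_{-i})=g_i(x_{-i})+A_ix_{-i}+b_i .
\]
The pairs $\theta_i=(A_i,b_i)$ are independent of each other and of $g=(g_i)_i$. Each has a bounded density on a compact set $\Theta_i=\mc A_i\times\mc B_i$. Almost surely, $g$ is such that $f\in\mc G$ for all $\theta\in\Theta=\prod_i\Theta_i$.\fin
\end{standing}

The law of $g$ is otherwise arbitrary, so the private data may be infinite-dimensional. We identify $A=(A_i)_i$ with an $n\times n$ matrix with zero diagonal blocks.

\begin{definition}
A \emph{protocol} is a finite sequence $\Pi$ of public messages, with values in standard Borel spaces, sent in a fixed order by the observer and the agents. Messages may be empty. Each party has an independent private random seed. A message is a measurable function of the earlier messages, the speaker's seed and, if agent $i$ speaks, $f_i$. The last message is the observer's prediction $\hat x$. The protocol is \emph{$(\eps,\delta)$-accurate} if $\PP\{\|\hat x-\xs\|>\eps\}\le\delta$.\fin
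\end{definition}

This includes the queries and noisy replies of \cite{FFB}, as well as biased, adaptive and temporally correlated masks.

\begin{definition}
The \emph{total} and \emph{individual leakages} are
\[
L=\MI(f;\Pi\mid\xs),\qquad L_i=\MI(f_i;\Pi\mid\xs,f_{-i}).
\]
A vector $\lambda\in\R^N$ is \emph{$\delta$-achievable} if some family of $(\eps,\delta)$-accurate protocols has $\limsup_{\eps\to0}L_i/\log\log(1/\eps)\le\lambda_i$ for all $i$.\fin
\end{definition}

Conditioning on $\xs$ means that the equilibrium is not counted as a leak. Conditioning on $f_{-i}$, as in \cite{CY}, allows the other agents to pool their data with the observer. We set
\[
\mc R=\{\lambda\in\R^N\mid\lambda\ge\Phi(\gamma)\text{ for some }\gamma\in\R^N\}.
\]
As a projection of a polyhedron, $\mc R$ is closed and convex. Since $(1+y)_++(1-y)_+\ge2$,
\begin{equation}\label{eq:sum}
\textstyle\sum_i\lambda_i\ge p/2\quad\text{for all }\lambda\in\mc R .
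\end{equation}

Throughout,
\[
t=\log(1/\eps),\qquad \ell=\log t ,
\]
and $\eps$ is sufficiently small. The symbol $C$ denotes positive constants that may change between occurrences. They, and the threshold on $\eps$, depend only on the dimensions, $\kappa$, $\Theta$ and the density bounds. In particular they do not depend on the protocol or its length.

\section{Active learning with minimal leakage}\label{sec:scheme}

Algorithm~\ref{alg} starts with a coarse survey of the game. Let $\rho=1/(4\kappa(1+\kappa^2))$. Jacobians in $\mc G$ are uniformly Lipschitz, so finite differences approximate them uniformly. Hence there are a finite set of points and a mesh size with the following property. If two games in $\mc G$ differ by at most two meshes in each coordinate at these points, then their values and their Jacobians differ by at most $\rho$ on the ball $\|x\|\le\kappa^2$.

\begin{algorithm}[t]
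\caption{Active learning with shrinking masks}\label{alg}
\textbf{Initialization:} The agents report their BRs at the survey points, rounded randomly and without bias to adjacent mesh values. The observer picks $\tilde f\in\mc G$ within one mesh of the reports. It lets $x^0$ be the equilibrium of $\tilde f$, and sets
\[
\Gamma=(I-\D\tilde f(x^0))^{-1},\quad\mc X=\{x\mid\|x-x^0\|\le\kappa\rho\}.
\]
\textbf{Iteration} $(k=0,\dots,T-1)$\textbf{:}\\
$\bullet$ Agent $i$ draws $\eta_i^k\sim\mc N(0,I)$ and reports
\[z_i^k=f_i(x^k_{-i})+2^{-k}\eta_i^k .\]
$\bullet$ The observer announces
\[x^{k+1}=\operatorname{proj}_{\mc X}\big(x^k+\Gamma(z^k-x^k)\big).\]
\end{algorithm}

Each later query is the projected fixed point of the affine proxy $x\mapsto z^k+\D\tilde f(x^0)(x-x^k)$. The masks shrink at the same rate as the error. Every round therefore gives one measurement of the slopes with bounded signal-to-noise ratio, while the curvature disappears in the noise. We analyze a slightly more general iteration, which will be used twice.

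\begin{lemma}\label{le:iter}
Suppose that, after some preliminary messages, agent $i$ holds a map $F_i:\R^n\to\R^{n_i}$ determined by $f_i$ and these messages. Let a closed convex set $\mc X$ of diameter at most $C$, a point $\xi^0\in\mc X$, a matrix with $\|\Gamma\|\le C$, and numbers $\beta_{ij}\ge0$ be public. Let $\xi^\star\in\mc X$ be determined by $\xs$ and the messages. Assume that, for a matrix $B$ with $\|B_{ij}\|\le\beta_{ij}$ and all $\xi\in\mc X$,
\begin{equation}\label{eq:local}
\begin{aligned}
\|F(\xi)-\xi^\star-B(\xi-\xi^\star)\|&\le C\|\xi-\xi^\star\|^2,\\
\|\xi+\Gamma(F(\xi)-\xi)-\xi^\star\|&\le\tfrac14\|\xi-\xi^\star\|.
\end{aligned}
\end{equation}
Run $T$ iterations of Algorithm~\ref{alg} with $F$ in place of $f$, and put
\[
c_i=\tfrac12\textstyle\sum_{j\in\mc I}n_in_j\log\max\{1,T\beta_{ij}^2\}.
\]
Then $\E\|\xi^k-\xi^\star\|^4\le C16^{-k}$ for every game. The iterations add at most $c_i+C$ to $L_i$ and at most $\sum_ic_i+C$ to $L$. If $B$ is also conditioned on, they reveal at most $C$ about $f$.\fin
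\end{lemma}

\begin{proof}
Fix $f$ and the preliminary messages. By \eqref{eq:local}, $y_k=2^k\|\xi^k-\xi^\star\|$ obeys $y_{k+1}\le y_k/2+C\|\eta^k\|$. Thus $\E y_k^4\le C$.

Let $\mathsf P$ be the law of the new messages. Let $\mathsf Q_{B'}$ be their law when $F(\xi)$ is replaced by $\xi^\star+B'(\xi-\xi^\star)$. Consider two laws for $B'$ with independent Gaussian entries. Under $\pi$, block $(i,j)$ has mean zero and entry variance $\beta_{ij}^2$. Under $\pi'$, it has mean $B_{ij}$ and entry variance $\min\{\beta_{ij}^2,1/T\}$. Then $\KL(\pi'\|\pi)\le\sum_ic_i+C$. For $\mathsf Q=\int\mathsf Q_{B'}\,d\pi$, data processing gives
\[
\KL(\mathsf P\|\mathsf Q)\le\KL(\pi'\|\pi)+\textstyle\int\KL(\mathsf P\|\mathsf Q_{B'})\,d\pi'.
\]
By the chain rule for Gaussian replies, the integral equals
\begin{multline*}
\tfrac12\textstyle\sum_{k<T}4^k\,\E\|F(\xi^k)-\xi^\star-B'(\xi^k-\xi^\star)\|^2\\
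\le C\textstyle\sum_{k<T}(4^{-k}+1/T)\le C.
\end{multline*}
The law $\mathsf Q$ depends only on $\xs$ and the preliminary messages. Hence the mean of $\KL(\mathsf P\|\mathsf Q)$ bounds the increment of $L$. For $L_i$, replace only the replies of agent $i$, since $\mathsf Q$ may then depend on $f_{-i}$. For the last claim, take $\mathsf Q=\mathsf Q_B$.
\end{proof}

\begin{proposition}\label{pr:upper}
For every $T\ge1$ and $f\in\mc G$, Algorithm~\ref{alg} has $\E\|x^T-\xs\|^4\le C16^{-T}$. Under any prior on $\mc G$,
\begin{gather*}
\max\{L,\textstyle\sum_iL_i\}\le\tfrac p2\log T+C,\\
\MI(f;\Pi\mid\xs,\D f(\xs))\le C.\tag*{$\square$}
\end{gather*}
\end{proposition}

\begin{proof}
The initialization has at most $C$ outcomes, so it reveals at most $C$. We have $\|\xs-x^0\|\le\kappa\|x^0-f(x^0)\|\le\kappa\rho$, so $\xs\in\mc X$. On $\mc X$, the Jacobian of $x+\Gamma(f(x)-x)$ is $\Gamma(\D f(x)-\D\tilde f(x^0))$. Its norm is at most $\kappa(\kappa^2\rho+\rho)=1/4$. Apply Lemma~\ref{le:iter} with $B=\D f(\xs)$, $\beta_{ii}=0$, and $\beta_{ij}=\kappa$ for $j\ne i$.
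\end{proof}

An agent leaks less if its masks are larger than those of the others. To allow this, the others must first disclose enough of their slopes to cancel the effect of its noise on their replies.

\begin{proposition}\label{pr:region}
For $\delta\in(0,1)$, every vector in $(1-\delta)\mc R$ is $\delta$-achievable.\fin
\end{proposition}

\begin{proof}
The achievable set is closed, by a diagonal argument. The map $\Phi$ is continuous and unchanged by a common shift of the $\gamma_i$. After relabeling, it thus suffices to achieve $(1-\delta)\Phi(\gamma)$ for $\gamma_1>\dots>\gamma_N=0$. In this proof constants may depend on $\gamma$. Put $X_i=t^{\gamma_i/2}$ and $\sigma=1/(tX_1^2)$. Only the messages of agent $i$ contribute to $L_i$.

\emph{Stage 1: a rough equilibrium.} Run Algorithm~\ref{alg} for $O(\ell)$ iterations, with output $\bar x$. Each agent announces whether $\|\bar x_i-f_i(\bar x_{-i})\|\le\sigma/(\kappa N)$, and the protocol gives up unless all do so. By Proposition~\ref{pr:upper}, it gives up with probability $o(1)$, and this stage leaks $O(\log\ell)$. From now on, $\|\bar x-\xs\|\le\sigma$.

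\emph{Stage 2: a change of coordinates.} Agent $i$ knows the row $W_i$ of $W=I-\D f(\bar x)$. We construct a public block lower triangular matrix $V$, with identity diagonal blocks, such that
\begin{equation}\label{eq:V}
\|V\|\le C,\qquad\|(WV)_{ij}\|\le X_i/(\ell X_j)\quad(i>j).
\end{equation}
The agents first publish $W$ to precision $1/\ell$, at cost $O(\log\ell)$. Call the result $\tilde W$.

Start from $V=I$ and treat each block column $j$ separately. Let $\Delta_k=C_0(C_0/\ell)^k$ for a large constant $C_0$. At step $k=0,1,\dots$, the active agents are
\[
S=\{i>j\mid\Delta_k>X_i/(\ell^2X_j)\}.
\]
Inductively, $\|(WV)_{Sj}\|\le\Delta_k$. The active agents publish this residual to precision $\Delta_k/\ell$. The observer multiplies it by $\tilde W_{SS}^{-1}$ and subtracts the result from $V_{Sj}$. By Standing Assumption~\ref{as:reg}, this changes $V$ by at most $C\Delta_k$ and leaves a residual of at most $C\Delta_k/\ell\le\Delta_{k+1}$.

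If agent $i$ becomes inactive at step $k$, all later corrections total at most $C\Delta_k$. This proves \eqref{eq:V}. Agent $i$ is active for at most $1+\log(C_0\ell^2X_j/X_i)/\log(\ell/C_0)$ steps, each of which costs at most $n_in_j\log(C\ell)$. Column $j<i$ therefore costs it at most
\begin{equation}\label{eq:cost}
\tfrac12n_in_j(\gamma_j-\gamma_i)\ell+o(\ell).
\end{equation}

\emph{Stage 3: the masked iteration.} By \eqref{eq:V}, $M_i=(WV)_{ii}$ is within $o(1)$ of $W_{ii}-W_{iS}W_{SS}^{-1}W_{Si}$, where now $S=\{i+1,\dots,N\}$. The inverse of this Schur complement is a block of the inverse of a principal submatrix of $W$. Hence $\|M_i^{-1}\|\le C$. Write $x=\bar x+\sigma V\operatorname{diag}(X_jI)\xi$ and define
\[
F_i(\xi)=\xi_i-(\sigma X_i)^{-1}M_i^{-1}(x_i-f_i(x_{-i})).
\]
Agent $i$ can evaluate $F_i$. The point $\xi^\star$ corresponding to $\xs$ is fixed by $F$. It lies in a public ball $\mc X$ of radius $C$ about the origin, because $\|V^{-1}\|\le C$.

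The Jacobian $\D F$ has Lipschitz constant at most $C\sigma X_1^2=C/t$. At $\xi=0$ its diagonal blocks vanish, and its other blocks are $-(X_j/X_i)M_i^{-1}(WV)_{ij}$. On $\mc X$ its blocks are thus bounded by
\[
\beta_{ij}=\begin{cases}C/\ell,&j<i,\\ C/t,&j=i,\\ C(X_j/X_i+1/t),&j>i.\end{cases}
\]
These tend to zero, so Lemma~\ref{le:iter} applies with $\Gamma=I$. With $T=\lceil2\log_2(1/\eps)\rceil$, the error exceeds $\eps$ with probability $o(1)$. The cost to agent $i$ is at most $\frac12n_in_j\ell+C$ for each $j<i$, and at most $\frac12n_in_j(1+\gamma_j-\gamma_i)_+\ell+C$ for each $j>i$.

Adding \eqref{eq:cost} gives $L_i\le(\Phi_i(\gamma)+o(1))\ell$. Finally, let the observer give up at the outset with probability $\delta-o(1)$. This multiplies each leakage by $1-\delta+o(1)$.
\end{proof}

\section{Leakage analysis}\label{sec:analysis}

We now show that no protocol does better. To see the mechanism, take two scalar agents whose intercepts are uncertain by $w_1$ and $w_2$. A change $\Delta$ in the first slope moves the law of $\xs$ by about $\Delta w_2/w_1$. The same change in the second slope moves it by about $\Delta w_1/w_2$. These ratios cannot both be small, so locating $\xs$ more precisely reveals something about the slopes, unless they are already nearly known. A protocol with small leakage must cross about $t$ scales, and at some of them it reveals only about $1/t$. There the slopes must already be known to about $t^{-1/2}$ in geometric mean.

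For the next two lemmas, fix $g$. Put
\[
r^A(x)=x-g(x)-Ax ,
\]
so that $r^A(\xs)=b$. The map $r^A$ and its inverse are $C$-Lipschitz, and $r_i^A$ depends on $A$ only through $A_i$.

Volumes and entropies of slopes are taken relative to the uniform \emph{probability} on each $\mc A_i$, so these entropies are nonpositive. Other entropies are relative to Lebesgue measure, and equal $-\infty$ when there is no density. For a product law $\mu=\bigotimes_i\mu_i$ on $\Theta$, define
\begin{gather*}
\Lambda_i(\mu)=-h(A_i),\qquad\Lambda(\mu)=-h(A\mid\xs),\\
s_i(\mu)=-h(b_i\mid A_i)/n_i,\qquad s(\mu)=\min\nolimits_is_i(\mu).
\end{gather*}
Then $s_i\in[-C,\infty]$, $0\le\sum_i\Lambda_i\le\Lambda$, and
\begin{equation}\label{eq:cond}
h(A_i\mid\xs,\theta_{-i})=h(A_i\mid\xs,A_{-i})\ge-\Lambda .
\end{equation}
If $s_i<\infty$, then $b_i$ has a conditional density $p_i(\cdot\mid A_i)$. In that case $\imath_i=n_i^{-1}\log p_i(b_i\mid A_i)$ is integrable, with mean $s_i$.

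The first lemma says that, while the slopes are uncertain, all the uncertainty about the equilibrium lives at the single scale $e^{-s}$.

\begin{lemma}\label{le:scale}
Let $K\ge1$, and let $\mu$ be a product law with $\Lambda\le K$ and $s\le e^K$. Then, for all $i$,
\[
s_i\le s+CK,\qquad\E|\imath_i-s|\le CK .
\]
Moreover, $\E(s+\log\|\xs-x^\circ\|)_+\le CK$ for some point $x^\circ$.\fin
\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be independent with law $\mu$, and fix $i$. Let $x$ and $x'$ be the equilibria of $\theta$ and $(\theta_i,\theta'_{-i})$. Put $u_i=-\log\|x-x'\|\ge-C$.

\emph{Step 1.} We show that, if $j\ne i$ and $s_j<\infty$,
\begin{equation}\label{eq:step1}
\E(u_i-\imath_j)_+=\E(u_i-\imath_j')_+\le C\log(2+|s_j|),
\end{equation}
where $\imath'_j$ is evaluated at $\theta_j'$. The equality holds by symmetry.

Let $d=b_j'-r_j^{A'}(x)$. Then $\|d\|\le C\|x-x'\|\le C_0$ for a constant $C_0$. Given $(\theta,A_j')$, the vector $d$ is a translate of $b_j'$, so its density at the realized value is $\exp(n_j\imath_j')$. Put $v=1+\log(C_0/\|d\|)\ge1$. The function $\|d\|^{-n_j}v^{-2}$ is integrable on $\|d\|\le C_0$. Therefore
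\[
\E\exp(n_jv-2\log v-n_j\imath_j')\le C .
\]
It follows that $v\le\imath_j'+2\log v+Y$ for some $Y\ge0$ with $\E Y\le C$. Since $2\log v\le v/2+C$, we get $\E v\le C(1+|s_j|)$. Now $u_i\le v+C$ and Jensen's inequality give \eqref{eq:step1}.

\emph{Step 2.} We show that, if $\E u_i<\infty$,
\begin{equation}\label{eq:step2}
s_i\le\E u_i+CK .
\end{equation}
Fix $x$ and $\omega=(\theta_{-i},\theta'_{-i})$. Setting $b_i=r_i^A(x)$ makes $x'$ a function of $A_i\in\mc A_i$. For every $A_i$, the distance $\|x'-x\|$ is within a factor $C$ of $\Delta=\|b'_{-i}-r_{-i}^{A'}(x)\|$, which does not depend on $A_i$. Let $\psi$ be the equilibrium map of the agents with data $\theta'_{-i}$. With $y=\psi(x_i')-x_{-i}=x'_{-i}-x_{-i}$, we have
\begin{equation}\label{eq:pivot}
x_i'-x_i=g_i(x_{-i}+y)-g_i(x_{-i})+A_iy .
\end{equation}
Thus $\|x'-x\|\le C\|y\|$, and some coordinate has $|y_l|\ge\Delta/C$.

Fix all columns of $A_i$ except the $l$-th. Equation \eqref{eq:pivot} expresses that column as a $C^1$ function of $x_i'$, with Jacobian
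\[
\big(I-(\D g_i+A_i)\D\psi\big)/y_l .
\]
Its norm is at most $C/\Delta$ at the points considered. Apply the area formula and Fubini's theorem, and sum over $l$. This shows that $A_i\mapsto x_i'$ sends the uniform law on $\mc A_i$ to a law with density at most $C\Delta^{-n_i}$. Data processing for $\KL$ and \eqref{eq:cond} then give
\begin{align*}
h(x_i'\mid\omega)&\ge h(x_i'\mid x,\omega)\\
&\ge h(A_i\mid x,\omega)+n_i\E\log\Delta-C\\
&\ge-K-n_i\E u_i-C .
\end{align*}
Applying \eqref{eq:cond} to $(\theta_i,\theta'_{-i})$ gives $\MI(A_i;x_i'\mid\omega)\le K$. Hence $h(x_i'\mid A_i,\omega)\ge-2K-n_i\E u_i-C$. Given $(A_i,\omega)$, the vectors $x_i'$ and $b_i=r_i^A(x_i',\psi(x_i'))$ are $C$-Lipschitz functions of each other. So $h(x_i'\mid A_i,\omega)\le-n_is_i+C$, which proves \eqref{eq:step2}.

\emph{Step 3.} Choose $j$ with $s_j=s$. Then \eqref{eq:step1} and \eqref{eq:step2} give $s_i\le s+CK$ for all $i$. Both estimates now apply to every pair $i\ne j$. They yield $|\E u_i-s_j|\le CK$, and hence
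\[
\E|u_i-\imath_j|=\E|u_i-\imath_j'|\le CK .
\]
Since $\imath_j$ and $\imath_j'$ are independent, $\E|\imath_j-s_j|\le\E|\imath_j-\imath_j'|\le CK$. Thus $\E|\imath_j-s|\le CK$ and $\E|u_i-s|\le CK$.

Finally, take $i=1$ and a third independent copy $\theta''$. The equilibrium $x''$ of $(\theta_2',\theta''_{-2})$ is independent of $x$, and $-\log\|x'-x''\|$ has the law of $u_2$. The triangle inequality gives $\E(s+\log\|x-x''\|)_+\le CK$. A suitable value of $x''$ is the required $x^\circ$.
\end{proof}

We next measure the cost of crossing one scale. Set
\[
\alpha=\ell^3/\sqrt t,\quad R=e^{\ell^3},\quad a=2n+3,\quad G=\lceil R^{2a+2}\rceil .
\]
Let $U$ be uniform on $[0,1]^n$ and independent of everything else. Let $Q_m$ be the half-open cube of the grid $U+G^{-m}\mathbb Z^n$ that contains $\xs$. These grids are nested.

\begin{lemma}\label{le:leak}
There is a constant $C_1$ with the following property. Let $\mu$ be a product law with $\Lambda\le\ell^2$, $s\le t$, and
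\[
|s-(m+\tfrac12)\log G|\le\tfrac12\ell^3
\]
for an integer $m\ge1$. If $\MI(A;Q_{m+1}\mid Q_m,U)<\alpha^2/\ell$, then some $\gamma\in\R^N$ satisfies
\begin{equation}\label{eq:exposed}
\Lambda_i(\mu)\ge(\ell-7\log\ell)\,\Phi_i(\gamma)-C_1
\end{equation}
for all $i\in\mc I$.\fin
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Take $x^\circ$ from Lemma~\ref{le:scale}, with $K=\ell^2$. Replace $\xs$ by $x=e^s(\xs-x^\circ)$, and $b_j$ by $e^s(b_j-r_j^A(x^\circ))$. We keep the symbols $b_j$ and $p_j$. The pairs $(A_j,b_j)$ remain independent, and $\|b\|$ is within a factor $C$ of $\|x\|$. Write $\PP_A$ and $\E_A$ for conditioning on $A$. By Lemma~\ref{le:scale} and Markov's inequality, the event
\[
\mc T=\{\|b\|\le R,\ p_j(b_j\mid A_j)\le R^{n_j}\text{ for all }j\}
\]
has probability at least $1-C/\ell$.

Cubes of level $m$ now have side at least $R^{a+1/2}$. Those of level $m+1$ have diameter at most $R^{-a}$. For at least half of the values of $U$, the ball $\|x\|\le R^a$ lies in one cube $Q$ of level $m$. Fix such a value for which also $\MI(A;Q_{m+1}\mid Q_m)\le2\alpha^2/\ell$. Note that $\mc T$ implies $x\in Q$.

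Let $\nu$ be the law of $Q_{m+1}$ given $x\in Q$, and let $\nu_A$ be its law given also $A$. By Pinsker's inequality,
\[
\E\big[\PP_A\{x\in Q\}\,\TV(\nu_A,\nu)^2\big]\le\alpha^2/\ell .
\]
Therefore the set
\[
\mc Z=\{A\mid\PP_A(\mc T)\ge0.99,\ \TV(\nu_A,\nu)\le\alpha\}
\]
has probability at least $1-C/\ell$.

\emph{Step 2: linearization.} Let $W(A)=I-\D g(x^\circ)-A$ and $\tilde x=W(A)^{-1}b$. Then $\|\tilde x\|\ge\|x\|/C$. Also $\|\tilde x-x\|\le Ce^{-s}\|x\|^2$, and $e^{-s}\le R^{-3a}$ because $m\ge1$.

Call $\Psi:\R^n\to[-1,1]$ a \emph{test} if it is $R^{a-2}$-Lipschitz and vanishes outside the ball of radius $R^{a-1}$. If $\|x\|\le R^a$, then $\Psi(\tilde x)$ is within $CR^{-2}\le\alpha$ of the value of $\Psi$ at the center of $Q_{m+1}$. Otherwise both values vanish. Hence, for all $A,A'\in\mc Z$ and every test,
\begin{equation}\label{eq:test}
\left|\frac{\E_A\Psi(\tilde x)}{\PP_A\{x\in Q\}}-\frac{\E_{A'}\Psi(\tilde x)}{\PP_{A'}\{x\in Q\}}\right|\le6\alpha ,
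\end{equation}
and both denominators lie in $[0.99,1]$.

The $A_i$ are independent. By Fubini's theorem and Markov's inequality, we can fix $A\in\mc Z$ such that every section
\[
\mc Z_i=\{A_i'\mid(A_i',A_{-i})\in\mc Z\}
\]
has probability at least $1-C/\ell$. We will bound the volumes of these sections.

\emph{Step 3: a change of slope creates a visible dependence.} For $v\in\R^{n_j}$, let $w_j(v)$ be the least length of a closed interval that contains $v^\top b_j$ with $\PP_A$-probability at least $1/2$. This function is positively homogeneous. For unit $v$, the definition of $\mc T$ gives $w_j(v)\le2R$ and $0.49\le R^{n_j}(2R)^{n_j-1}w_j(v)$. So
\begin{equation}\label{eq:width}
R^{-2n}\le w_j(v)\le2R\qquad(\|v\|=1).
\end{equation}

Take $A'=(A_i',A_{-i})\in\mc Z$, and put $W=W(A)$, $W'=W(A')$ and $r=W\tilde x$. Under $\PP_A$ we have $r=b$. Under $\PP_{A'}$,
\[
r_i=Mb_i+Eb_{-i},\qquad r_{-i}=b_{-i},
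\]
where $M$ and $E=(E_j)_{j\ne i}$ are the corresponding blocks of $W_i(W')^{-1}$. They have norm at most $C$. The vector $b_{-i}$ has the same law in both cases, and is independent of $b_i$. We claim that
\begin{equation}\label{eq:key}
w_j(E_j^\top v)\le3000\,\alpha\,w_i(v)\qquad(j\ne i,\ v\in\R^{n_i}).
\end{equation}

Suppose this fails for some $j$ and some unit $v$. Put $w=w_i(v)$ and $d=1000\alpha w\le w$. Adding an independent variable cannot increase the largest probability of an interval of given length. Thus the lower and upper quartiles $q_\pm$ of $v^\top Eb_{-i}$ satisfy $q_+-q_->3d$. Choose $c$ with $\PP_A\{v^\top b_i\in[c,c+w]\}\ge1/2$.

We use the following $[0,1]$-valued functions, built from linear ramps and their products.
\begin{itemize}
\item $\chi_+(y)$ is $1$ if $v^\top Ey\ge q_+$ and $\|y\|\le R$. It is $0$ if $v^\top Ey\le q_+-d$ or $\|y\|\ge2R$.
\item $\chi_-(y)$ is $1$ if $v^\top Ey\le q_-$ and $\|y\|\le R$. It is $0$ if $v^\top Ey\ge q_-+d$ or $\|y\|\ge2R$.
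\item $\phi_0(y)$ is $1$ if $v^\top y\in[c,c+w]$. It is $0$ if $v^\top y\notin[c-w,c+2w]$.
\item $\phi_1(y)$ rises linearly from $0$ to $1$ as $v^\top y$ goes from $c-w$ to $c+3w$, and is constant on either side.
\item $\zeta(y)$ is $1$ if $\|y\|\le R^3$, is $0$ if $\|y\|\ge2R^3$, and is $R^{-3}$-Lipschitz.
\end{itemize}
The means $e_\pm=\E_A\chi_\pm(b_{-i})$ are at least $0.24$. Define
\begin{align*}
\Psi_0&=(\phi_0\zeta)(r_i)\,\chi_-(r_{-i}),\\
\Psi_1&=\tfrac15(\phi_1\zeta)(r_i)\,(\chi_+/e_+-\chi_-/e_-)(r_{-i}).
\end{align*}
As functions of $\tilde x$, both are bounded by $1$ and vanish for $\|\tilde x\|\ge CR^3$. By \eqref{eq:width}, their Lipschitz constants are at most $CR^{2n}/\alpha\le R^{a-2}$. Thus both are tests.

Let $b_i$ have its law under $\PP_{A'}$. Independently, let $B_\pm$ have the law of $b_{-i}$ reweighted by $\chi_\pm/e_\pm$. Put $Y_\pm=Mb_i+EB_\pm$. Independence gives $\E_A\Psi_0\ge0.49e_-$. By \eqref{eq:test}, and since $\alpha$ is small,
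\[
\E(\phi_0\zeta)(Y_-)=\E_{A'}\Psi_0/e_-\ge0.4 .
\]
Moreover, $v^\top(Y_+-Y_-)\ge d$ and $\|Y_+-Y_-\|\le CR$. Consequently
\begin{gather*}
\phi_1(Y_+)-\phi_1(Y_-)\ge\frac d{4w}\phi_0(Y_-)=250\alpha\,\phi_0(Y_-),\\
|\zeta(Y_+)-\zeta(Y_-)|\le CR^{-2}.
\end{gather*}
It follows that
\begin{align*}
5\,\E_{A'}\Psi_1&=\E[(\phi_1\zeta)(Y_+)-(\phi_1\zeta)(Y_-)]\\
&\ge100\alpha-CR^{-2}>30\alpha .
\end{align*}
But $\E_A\Psi_1=0$ by independence, so \eqref{eq:test} gives $\E_{A'}\Psi_1\le6\alpha$. This contradiction proves \eqref{eq:key}.

\emph{Step 4: volumes.} By \eqref{eq:width}, $\mc W_j=\{v\mid w_j(v)\le1\}$ is bounded and contains a ball. Choose a square matrix $H_j$ with columns in $\mc W_j$ and with $|\det H_j|$ at least half of the supremum over such matrices. By Cramer's rule, the entries of $H_j^{-1}v$ are at most $2$ in modulus for all $v\in\mc W_j$. Define $\gamma_j$ by
\[
|\det H_j|=\alpha^{n_j\gamma_j}.
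\]
These choices depend on the fixed $A$, but not on $i$ or $A_i'$.

By \eqref{eq:key}, the entries of $H_j^{-1}E_j^\top H_i$ are at most $6000\alpha$ in modulus. As a linear map of $E_j$, this expression multiplies volume by $\alpha^{n_in_j(\gamma_i-\gamma_j)}$. We also have $\|E_j\|\le C$. As $A_i'$ ranges over $\mc Z_i$, the matrix $E$ is therefore confined to a set of volume at most
\[
C\prod_{j\ne i}\min\{1,\alpha^{n_in_j(1+\gamma_j-\gamma_i)}\}=C\alpha^{2\Phi_i(\gamma)} .
\]

We check that $A_i'$ is a $C$-Lipschitz function of $E$. Order block $i$ first, and let $P$ consist of the columns $-i$ of $(W')^{-1}$. Then $P=W^{-1}\left[\begin{smallmatrix}E\\I\end{smallmatrix}\right]$. With $J=\D g_i(x^\circ_{-i})+A_i'$, the identities $W_i'P=0$ and $W_{-i}P=I$ read
\[
P_i=JP_{-i},\qquad W_{-i}\left[\begin{smallmatrix}J\\I\end{smallmatrix}\right]P_{-i}=I .
\]
Thus $\|P_{-i}^{-1}\|\le C$ and $J=P_iP_{-i}^{-1}$, which gives the Lipschitz bound. Since $E$ and $A_i'$ have the same size, $\operatorname{vol}\mc Z_i\le C\alpha^{2\Phi_i(\gamma)}$.

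Data processing for the event $\mc Z_i$ now yields
\[
\Lambda_i\ge(1-C/\ell)\log(1/\operatorname{vol}\mc Z_i)-\log2 .
\]
As $2\log(1/\alpha)=\ell-6\log\ell$, this implies \eqref{eq:exposed}.
\end{proof}

We can now add up the contributions of the scales. Let $g$ be random again, and put $L'=\MI(A;\Pi\mid\xs,g)$. The joint density of $(A,\xs)$ given $g$ is bounded, so
\begin{equation}\label{eq:prior}
h(A_i\mid\xs,A_{-i},g)\ge h(A\mid\xs,g)\ge-C .
\end{equation}
The transcript depends on $(g,\theta)$ only through $f$. Hence $L\ge L'$ and $L_i\ge\MI(A_i;\Pi\mid\xs,A_{-i},g)$. With \eqref{eq:prior}, this gives
\begin{equation}\label{eq:Li}
L_i+C\ge-h(A_i\mid\xs,A_{-i},g,\Pi)\ge-h(A_i\mid g,\Pi).
\end{equation}
Summing the first inequality over $i$ and using the chain rule, we obtain
\begin{equation}\label{eq:compare}
L'\le\min\{L,\textstyle\sum_iL_i+C\}.
\end{equation}

\begin{proposition}\label{pr:lower}
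For every $(\eps,\delta)$-accurate protocol with $L'<\infty$, there are $\lambda\in\mc R$ and $q\in[0,1]$ such that
\begin{align*}
q&\ge1-\delta-C(1+L')/\ell^2,\\
L'&\ge q(\ell-7\log\ell)\,p/2-C,\\
L_i&\ge q(\ell-7\log\ell)\,\lambda_i-C\quad\text{for all }i.\tag*{$\square$}
\end{align*}
\end{proposition}

\begin{proof}
Let $\Pi^k$ consist of the first $k$ messages, $k=0,\dots,\bar k$. Let $\mu^k$ be the law of $\theta$ given $(g,\Pi^k)$. Given the past, a message is a function of one party's data and seed. By induction, the parties remain conditionally independent, and a message changes only the conditional law of its speaker. Thus $\mu^k$ is a product law, and it differs from $\mu^{k-1}$ in at most one factor.

Since conditioning reduces entropy, $\Lambda(\mu^k)$ and $\Lambda_i(\mu^k)$ are nonnegative submartingales. By \eqref{eq:prior},
\begin{equation}\label{eq:final}
\MI(A;\Pi,\xs\mid g)\le\E\Lambda(\mu^{\bar k})\le L'+C .
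\end{equation}
Call $\mu^k$ \emph{exposed} if it satisfies \eqref{eq:exposed} for some $\gamma$ and all $i$. Let $q$ be the probability that some $\mu^k$ is exposed. Every successful run on which this never happens falls into one of three cases.

\emph{Case 1: $\Lambda(\mu^k)>\ell^2$ for some $k$.} By Doob's maximal inequality and \eqref{eq:final}, this has probability at most $(L'+C)/\ell^2$.

\emph{Case 2: $\Lambda(\mu^{\bar k})\le\ell^2$ and $s(\mu^{\bar k})<t/2$.} Success implies $\|b_1-r_1^A(\hat x)\|\le C\eps$. By Lemma~\ref{le:scale}, its probability under $\mu^{\bar k}$ is at most
\[
\mu^{\bar k}\{\imath_1>3t/4\}+e^{3n_1t/4}(C\eps)^{n_1}\le C\ell^2/t\le C/\ell^2 .
\]

\emph{Case 3: every $\mu^k$ is unexposed and has $\Lambda(\mu^k)\le\ell^2$, and $s(\mu^{\bar k})\ge t/2$.} Call this event $\mc E$. Let $\tau_m$ be the first $k$ with $s(\mu^k)\ge(m+\frac12)\log G$, or $\bar k$ if there is none. These stopping times are nondecreasing in $m$. Put
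\[
\bar m=\lfloor t/(2\log G)\rfloor-1\ge t/(C\ell^3).
\]
On $\mc E$, the threshold is reached for each $1\le m\le\bar m$. Also $\tau_m\ge1$, since $s(\mu^0)\le C$. At least one agent's factor is unchanged at time $\tau_m$, so Lemma~\ref{le:scale} gives
\[
s(\mu^{\tau_m})\le\max_js_j(\mu^{\tau_m-1})\le(m+\tfrac12)\log G+C\ell^2 .
\]
Thus no scale is skipped, even by a real-valued message. By Lemma~\ref{le:leak}, on $\mc E$ we have $\MI(A;Q_{m+1}\mid Q_m,U)\ge\alpha^2/\ell$ under $\mu^{\tau_m}$.

Let $\mc Y_m=(g,U,\Pi^{\tau_m},Q_m)$. Both $\mc Y_m$ and $Q_{m+1}$ are functions of $\mc Y_{m+1}$. Therefore
\begin{align*}
\PP(\mc E)\,\bar m\,\frac{\alpha^2}\ell&\le\sum_{m=1}^{\bar m}\MI(A;Q_{m+1}\mid\mc Y_m)\\
&\le\MI(A;\mc Y_{\bar m+1})\le L'+C,
\end{align*}
where the last step uses \eqref{eq:final}. Since $\bar m\alpha^2/\ell\ge\ell^2/C$, we get $\PP(\mc E)\le C(1+L')/\ell^2$. The three cases prove the bound on $q$.

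Let $\tau$ be the first exposed time. Whenever $\tau$ is finite, the vector with entries $(\Lambda_i(\mu^\tau)+C_1)/(\ell-7\log\ell)$ lies in $\mc R$. Its conditional mean $\lambda$ on this event also lies in $\mc R$, by convexity. (If $q=0$, take any $\lambda\in\mc R$.) Optional stopping gives
\[
-h(A_i\mid g,\Pi)=\E\Lambda_i(\mu^{\bar k})\ge q(\ell-7\log\ell)\lambda_i-C_1 .
\]
The bound on $L_i$ follows from \eqref{eq:Li}. The bound on $L'$ follows from $\sum_i\Lambda_i\le\Lambda$, \eqref{eq:final} and \eqref{eq:sum}.
\end{proof}

The two main results follow.

\begin{theorem}\label{th:total}
Let Standing Assumptions~\ref{as:reg} and~\ref{as:prior} hold. For all sufficiently small $\eps$ and all $\delta\in[\eps,1)$, the infimum $L^\star(\eps,\delta)$ of $L$ over $(\eps,\delta)$-accurate protocols satisfies
\[
-C\log\log\log\tfrac1\eps\le L^\star(\eps,\delta)-(1-\delta)\tfrac p2\log\log\tfrac1\eps\le C .
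\]
The same bounds hold for the infimum of $\sum_iL_i$.\fin
\end{theorem}

\begin{proof}
For the upper bound, give up with probability $\delta-\eps$. Otherwise run Algorithm~\ref{alg} with $T=\lceil2\log_2(1/\eps)\rceil$. By Proposition~\ref{pr:upper}, that run fails with probability at most $C\eps^4\le\eps$. The leakage is at most $(1-\delta+\eps)(p\ell/2+C)$.

For the lower bound, by \eqref{eq:compare} it suffices to bound $L'$, and we may assume $L'\le p\ell/2$. Proposition~\ref{pr:lower} then gives $q\ge1-\delta-C/\ell$, and so $L'\ge(1-\delta)p\ell/2-C\log\ell$.
\end{proof}

\begin{theorem}\label{th:region}
Let Standing Assumptions~\ref{as:reg} and~\ref{as:prior} hold, and let $\delta\in(0,1)$. The set of $\delta$-achievable vectors is exactly $(1-\delta)\mc R$.\fin
\end{theorem}

\begin{proof}
One inclusion is Proposition~\ref{pr:region}. Conversely, let $\lambda$ be $\delta$-achievable. By \eqref{eq:compare}, the corresponding protocols have $L'=O(\ell)$, so $q\ge1-\delta-o(1)$ in Proposition~\ref{pr:lower}. For every $c>0$ and small enough $\eps$, the vector with entries $\lambda_i/(1-\delta)+c$ therefore dominates an element of $\mc R$, and hence lies in $\mc R$. Let $c\to0$ and use that $\mc R$ is closed.
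\end{proof}

\section{Implementation details and an example}

\subsection{Practical considerations}

The shrinking masks can be replaced by masks of fixed variance, as in the experiments of \cite{FFB}. The observer repeats the $k$-th query $4^k$ times and averages the replies. The average is a sufficient statistic, so the leakage is unchanged. A root mean square error $\eps$ then takes $O(\eps^{-2})$ queries.

Theorem~\ref{th:total} also constrains differential privacy. Suppose the laws of $\Pi$ are within relative entropy $\varrho_i$ whenever two games differ only in $f_i$ and have \emph{the same equilibrium}. Pure differential privacy with budget $\varrho_i$ implies this. Convexity gives $L_i\le\varrho_i$, so the budgets must add up to at least $(1-\delta)p\ell/2-C\log\ell$, even for this restricted adjacency.

Our results are asymptotic in $\eps$ for fixed dimensions, and concern public messages. They do not cover secret channels between agents, shared keys, or a computationally bounded observer. We have also treated unconstrained games. Lemma~\ref{le:iter} applies to constrained games whenever \eqref{eq:local} holds, but active constraints or a known sparsity pattern remove free slopes and can lower the constant.

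\subsection{Case study: Three scalar agents}

Let $N=3$ and $n_i=1$, so that $p=6$. We measure leakage in units of $(1-\delta)\log\log(1/\eps)$. The least total is $3$, and Algorithm~\ref{alg} divides it as $\Phi(0,0,0)=(1,1,1)$. One agent can be protected to leading order without raising the total, since $\Phi(1,0,0)=(0,\frac32,\frac32)$.

Suppose that the second agent also refuses to leak more than its original share. The condition $\lambda_1=0$ forces $\gamma_1-\gamma_2\ge1$. Then $\lambda_2\le1$ forces $\gamma_2-\gamma_3\ge1$, and hence $\lambda_3\ge\frac52$. The allocation $(0,1,\frac52)=\Phi(2,1,0)$ is achievable, whereas $(0,1,2)$ is not. Thus a strict order of priority among the agents raises the total leakage.

\section{Conclusion}

Predicting the equilibrium of a regular game to accuracy $\eps$, with vanishing failure probability, costs the agents $\frac p2\log\log(1/\eps)$ nats beyond the equilibrium, to leading order. This term depends neither on the nonlinear part of the BRs nor on the shape of the prior. Unbiased masks and affine proxies attain it, and no other way of querying or misreporting improves on it. The polyhedron \eqref{eq:Phi} describes every way of dividing the cost. It remains open whether the triple logarithm in Theorem~\ref{th:total} can be replaced by a constant, and what the coefficient is for a prescribed sparse interaction graph.

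\end{document}
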